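# The exact asymptotic loss of empirical approximations of average cost Markov decision processes, for almost every cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite model obtained from an average cost Markov decision process when the reference measure of its transition densities is replaced by the empirical distribution of $n$ points. The state space is Borel and the actions lie in a compact subset of $\mathbb R^d$. The densities are dominated, and both densities and costs are Lipschitz in the action. We assume neither continuity in the state nor ergodicity, only that the optimal average cost does not depend on the initial state. For almost every cost function, in the sense of prevalence, the policy computed from the finite model loses $O(1/n)$ in the original model, apart from the error of discretizing the actions. If that error is $o(1/n)$ and the densities satisfy a compactness condition, then $n$ times the loss converges in law to a weighted sum of chi-square variables, while the optimal value has Gaussian fluctuations on the scale $n^{-1/2}$. An example shows that the rate $1/n$ is attained on an open set of costs, and that exceptional costs must be excluded.

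**Keywords:** Markov decision processes; long-run average cost; empirical approximation; limit law; Alexandrov's theorem; prevalence

**AMS Subject Classification:** 90C40; 60F05; 90C31

## 1. Introduction

We ask how much is lost when a Markov decision process (MDP) on a general state space is controlled by a policy computed from a finite random approximation. The criterion is the long-run expected average cost.

Suppose that the transition kernel has the form $Q(dy|x,a)=q(y|x,a)\mu(dy)$. Dufour and Prieto-Rumeau [8] replace $\mu$ by the empirical distribution $\mu_n$ of a sample, renormalize, and solve the average cost optimality equation (ACOE) of the resulting finite-state model. This gives an estimate $g_n$ of the optimal cost $g^*$, and a policy $f_n$ on the whole state space. Under Lipschitz hypotheses and a bound on the relative discounted values, they bound $|g_n-g^*|$ by a multiple of the Wasserstein distance $W_1(\mu,\mu_n)$, plus an action discretization term. Under an ergodicity hypothesis covering all stationary policies, they bound the *loss* $J(x,f_n)-g^*$ in the same way. When $\mu$ has a density on $\mathbb R^D$, this distance is at least of order $n^{-1/D}$.

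Their numerical experiment suggests that two different scales are present. The standard deviation of $g_n$ in their Table 1 is about $18/\sqrt n$. The relative error by which they assess the policy in their Table 3 is about $3/n$. A bound linear in $W_1$ cannot separate these scales.

We determine both. Our standing hypotheses are that the action space is compact and finite-dimensional, that the densities are dominated, that densities and costs are Lipschitz in the action, and that the optimal average cost is constant. For almost every cost function we prove the following.

- The ACOE has a solution, and with high probability so does the ACOE of the finite model (Propositions 3.3 and 4.3). Constancy of the optimal cost, which is necessary for the ACOE, thus replaces Assumptions C and E of [8].
- The loss is $O(1/n+\mathfrak d)$ in every $L^p$, where $\mathfrak d$ is the mesh of the action grid. If the dominating function is bounded, it exceeds $C(\varepsilon+\mathfrak d)$ with probability at most $e^{1-n\varepsilon}$ (Theorem 5.1).
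- Our main result, Theorem 6.1, also requires $\mathfrak d=o(1/n)$ and a compactness condition on the densities. It gives summable weights $\lambda_k>0$ and centered orthonormal functions $e_k\in L^2(\mu)$ such that
$$J(x,f_n)-g^*=\sum_k\lambda_k\,\mu_n(e_k)^2+o_P(1/n).$$
Hence $n$ times the loss has a weighted chi-square limit law. We also obtain a central limit theorem for $g_n$.

So the loss is governed by the square of a Hilbertian discrepancy between $\mu_n$ and $\mu$. The exponents do not depend on the dimension of the state space. The constants depend on the model and the cost and are not explicit; see [3] on how density bounds can grow with the dimension. The restriction to almost every cost cannot be removed (Proposition 7.1).

Let us discuss earlier work. Random self-normalized grids go back to Rust [18], who obtained the rate $n^{-1/2}$ for discounted values. Error bounds for quantized or perturbed models are given in [19,22]. Faster rates for policies are known under margin or curvature hypotheses on the unknown optimal solution [7,10,12,21]. Hu, Kallus and Uehara [12] verify such a hypothesis in special cases and suggest that it should be typical. Limit theorems for empirical discounted problems appear in [5], and second-order expansions for static stochastic programs, under second-order conditions, in [20, Chapter 5]. We impose no such conditions, and we know of no earlier limit law for the loss of $f_n$.

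We borrow several ideas. Generic uniqueness of minimizing measures is due to Mañé [15], and Morris [17] proved a prevalent version by differentiating the optimal value. The use of Alexandrov's theorem to obtain generic quadratic growth is known in finite dimensions [6]. The peeling argument in Lemma 3.6 adapts those of [1,12]. Our proof shows that $f_n$ is nearly optimal for the *true* dynamics with a randomly perturbed cost, and then expands the optimal cost to second order in that infinite-dimensional perturbation.

Section 2 presents the control model and Section 3 studies typical costs. Section 4 treats the approximating models. Sections 5 and 6 contain the concentration inequality and the limit laws, and Section 7 gives examples.

**Notation.** We write $\sigma(u)=\int u\,d\sigma$. The space $\mathbb R^d$ carries the maximum norm $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The letter $C$ denotes constants that depend only on the control model, including its cost. Outer probability is denoted by $\mathbb P^*$.

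## 2. The control model

Let $\mathcal M=(X,A,\{A(x)\},Q,c)$, where $X$ is a Borel space and $A\subset\mathbb R^d$ is compact. The set $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel and its sections $A(x)$ are nonempty and compact. We use the standard selection theorems for such sets: Borel functions that are continuous in $a$ have Borel minimizers, and some sequence of Borel selectors is dense in every $A(x)$; see [4] and [14, Theorems 12.13 and 28.8].

**Assumption A.** There are a probability measure $\mu$ on $X$ and Borel functions $q\ge0$ and $w\ge1$, with $\mu(w^p)<\infty$ for all $p$, such that:

(A1) $Q(dy|x,a)=q(y|x,a)\mu(dy)$ and $q(y|x,a)\le w(y)$;

(A2) $|q(y|x,a)-q(y|x,a')|\le w(y)|a-a'|$.

Let $\mathcal C$ be the Banach space of Borel functions $r$ on $\mathbb K$ with finite norm
$$\|r\|=\max\Big\{\sup\frac{|r(x,a)|}{w(x)},\ \sup_{x,\,a\ne a'}\frac{|r(x,a)-r(x,a')|}{|a-a'|}\Big\}.$$
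Let $\mathbb B_w\subset\mathcal C$ consist of the functions of $x$ alone. The function $Qu(x,a)=\int u(y)Q(dy|x,a)$ and its Lipschitz constant in $a$ are both bounded by $\mu(w|u|)$.

We take $c\in\mathcal C$. For a policy $\pi$, possibly randomized and history dependent, put
$$J(x,\pi)=\limsup_{T\to\infty}\frac1T E^{\pi,x}\sum_{t<T}c(x_t,a_t),\qquad J^*(x)=\inf_\pi J(x,\pi).$$
A randomized stationary policy $\varphi$ has transition kernel $P_\varphi$, and we write $r_\varphi(x)=\int r(x,a)\varphi(da|x)$. Deterministic stationary policies are denoted by $f$.

A pair $(\gamma,u)\in\mathbb R\times\mathbb B_w$ solves the ACOE for $r\in\mathcal C$ if
$$\gamma+u(x)=\min_{a\in A(x)}\{r(x,a)+Qu(x,a)\}\quad\text{for all }x\in X.$$
A policy attaining the minimum is called canonical.

**Assumption B.** The function $J^*$ is equal to a constant $g^*$.

*Remark 2.1.* For actions in a compact subset of $\mathbb R^d$, Assumptions A and B of [8] imply our Assumption A, with $w(y)=C(1+\rho_X(y,x_0))$. Indeed, their Lipschitz condition in $y$ gives $q(y|x,a)\le1+L_q\int\rho_X(y,z)\mu(dz)$, and their $\mu$ has an exponential moment. Either of their Assumptions C and E then implies our Assumption B.

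Write $\hat\nu$ for the state marginal of a measure $\nu$ on $\mathbb K$. Let $\mathcal D$ be the set of probability measures with $\hat\nu\le w\mu$, and let $\mathcal I\subset\mathcal D$ consist of those with $\hat\nu=\nu Q$. Let $\mathcal I_f\subset\mathcal I$ consist of the measures carried by the graph of $f$.

Every sequence in $\mathcal D$ has a subsequence that converges to some $\nu\in\mathcal D$ against all $r\in\mathcal C$. This is the usual compactness of Young measures [2]. To apply it, extend $r(x,\cdot)$ to a Lipschitz function on $A$ and use $\mu(w^2)<\infty$ for uniform integrability. Testing against $\operatorname{dist}(a,A(x))$ shows that the limit is carried by $\mathbb K$. If $\|\hat\nu_j-\nu_jQ\|_{TV}\to0$, the limit belongs to $\mathcal I$, since $Q1_E\in\mathcal C$ for Borel $E$.

**Lemma 2.2.** *Let Assumption A hold.*

(i) *The minimum $G(r)=\min_{\nu\in\mathcal I}\nu(r)$ is attained, and $G$ is concave and Lipschitz on $\mathcal C$.*

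(ii) *For every $x$ and $\pi$ we have $J(x,\pi)=\nu(c)$ for some limit point $\nu\in\mathcal I$ of the Cesàro occupation measures. If $\pi=f$, then $\nu\in\mathcal I_f$. Moreover, $\inf_xJ^*(x)=G(c)$.*

(iii) *For $r\in\mathcal C$ and $\eta>0$ there is $v\in\mathbb B_w$ with $r+Qv-v\ge G(r)-\eta$.*

*Proof.* The occupation measures over the times $1,\dots,T$ lie in $\mathcal D$ and are invariant up to $2/T$. Compactness gives (i) and the first two claims of (ii), the second by testing against $|a-f(x)|$. In particular $J^*\ge G(c)$. Disintegrate a minimizer as $\sigma\otimes\varphi$. The ergodic theorem for Markov operators [11, Chapter 2] gives $\sigma(J(\cdot,\varphi))=G(c)$, which completes (ii).

For (iii), let $V_\alpha=\min_a\{r+\alpha QV_\alpha\}$ be the discounted value. It exists by contraction on the functions that differ from $\min_ar$ by a bounded function. Then
$$r+QV_\alpha-V_\alpha\ge(1-\alpha)QV_\alpha.$$
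At $z\in\mathbb K$ the right side equals $\nu(r)$, where $\nu\in\mathcal D$ is the normalized discounted occupation measure of a discount optimal policy started from $Q(\cdot|z)$. Since $\|\hat\nu-\nu Q\|_{TV}\le2(1-\alpha)$, compactness shows that $v=V_\alpha$ works for $\alpha$ close to 1. □

The next lemma is a form of Doeblin's theorem. We write $p_t(x,y)$ for the $t$-step densities of $P_\varphi$, defined pointwise by iteration.

**Lemma 2.3.** *Let Assumption A hold, and suppose that $P=P_\varphi$ has exactly one invariant probability $\sigma$. There are $k\ge1$, $\epsilon>0$ and a set $B$ with $\sigma(B)>0$ such that*
$$\sum_{t=1}^kp_t(x,y)\ge\epsilon w(y)\quad\text{for all }x\in X,\ y\in B.\tag{2.1}$$
*Moreover, there is $K<\infty$ such that $\|\zeta\|_{TV}\le K\|\zeta-\zeta P\|_{TV}$ for every signed measure $\zeta$ of total mass zero.*

*Proof.* Cesàro averages have densities bounded by $w$, so every nonempty absorbing set carries an invariant probability. Such a set therefore has $\sigma$-measure one. If $\sigma(E)>0$, the states from which $E$ cannot be reached form an absorbing set, which must then be empty. Thus $P$ is irreducible.

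By the small set theorem [16, Theorem 5.2.2], there are a set $E_0$ reachable from every state, an integer $l$ and a measure $\xi\ne0$ with $P^l(x,\cdot)\ge\xi$ on $E_0$. The sets $F_j=\{x:\sum_{t=1}^jP^t(x,E_0)\ge1/j\}$ increase to $X$. Choose $j$ with $\mu(w1_{X\setminus F_j})\le1/2$. Then $P(x,F_j)\ge1/2$ for all $x$, and for $k=j+l+2$,
$$\sum_{t=1}^kp_t(x,y)\ge\frac1{2j}\int p_1(z,y)\,\xi(dz).$$
For small $\epsilon$, the right side is at least $\epsilon w(y)$ on a set $B$ with $\mu(B)>0$. Integrating (2.1) against $\sigma$ gives $\sigma(B)>0$.

Finally, $\bar P=k^{-1}\sum_{t=1}^kP^t$ is a strict contraction on measures of mass zero, and $\|\zeta-\zeta\bar P\|_{TV}\le k\|\zeta-\zeta P\|_{TV}$. □

The following criterion will be applied to both the original and the finite model. It asks that one policy reach a set $B$, and that avoiding $B$ be costly.

**Lemma 2.4.** *Let Assumption A hold, let $r\in\mathcal C$, and put $\lambda=w\mu$. Let $\varphi$ be a stationary policy with an invariant probability $\sigma_\varphi$. Suppose that there are $b,v\in\mathbb B_w$ with $b\ge0$, a set $B$, and positive constants $k,\epsilon,\kappa,V$ such that:*

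(i) *$r\ge-b$ and $r_\varphi\le b$;*

(ii) *$\sum_{t=1}^kP_\varphi^t(x,\cdot)\ge\epsilon\lambda(\cdot\cap B)$ for all $x$;*

(iii) *$r+1_B+Qv-v\ge\sigma_\varphi(r_\varphi)+\kappa$ and $|Qv|\le V$.*

*Then the ACOE for $r$ has a solution. Every solution $(\gamma,u)$ satisfies, after adding a constant to $u$,*
$$|\gamma|\le\lambda(b),\qquad|u|\le b+K\lambda(b),$$
*where $K$ depends only on $k,\epsilon,\kappa,V$.*

*Proof.* We first prove the estimate. Put $\delta=\lambda(b)$, $U_+=\sup Qu$ and $U_-=\inf Qu$. By (i),
$$U_--b\le\gamma+u\le U_++b.$$
Applying $Q$ gives $|\gamma|\le\delta$. Hence the functions
$$u^+=U_++b+\delta-u,\qquad u^-=u-U_-+b+\delta$$
are nonnegative, and $u^++u^-\ge U_+-U_-$. It suffices to bound $U_+-U_-$ by a multiple of $\delta$. Fix $\eta\in(0,1)$. All the laws below are mixtures of the measures $Q(\cdot|z)$, so they are dominated by $\lambda$.

Choose $\sigma=Q(\cdot|z)$ with $\sigma(u)\ge U_+-\eta$. Since $P_\varphi u\ge u-b-\delta$, we have $\sigma P_\varphi^t(u^+)\le\eta+2(t+1)\delta$. Sum over $t$, use (ii), and let $\eta\to0$ to obtain
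$$\lambda(1_Bu^+)\le2k(k+1)\delta/\epsilon.\tag{2.2}$$

Next choose $\sigma_0=Q(\cdot|z)$ with $\sigma_0(u)\le U_-+\eta$. Let $f$ be canonical and put $\sigma_t=\sigma_0P_f^t$. From $P_fu=u+\gamma-r_f$ we get
$$\sigma_t(u^-)\le\eta+2(t+1)\delta,\qquad\sum_{t<T}\sigma_t(r_f-\gamma)=\sigma_0(u)-\sigma_T(u)\le\eta.$$
Integrating the ACOE against $\sigma_\varphi$ gives $\gamma\le\sigma_\varphi(r_\varphi)$. For $T=\lceil(2V+2)/\kappa\rceil$, condition (iii) therefore yields
$$\sum_{t<T}\sigma_t(B)\ge T\kappa-\eta-2V\ge1.$$
Consequently
$$U_+-U_-\le\sum_{t<T}\sigma_t\big(1_B(u^++u^-)\big)\le T\lambda(1_Bu^+)+T(\eta+2T\delta).$$
Letting $\eta\to0$ and using (2.2) proves the estimate.

For existence, put $Q^\alpha=\alpha Q+(1-\alpha)\sigma_\varphi$. For $\alpha$ near 1, this kernel satisfies the hypotheses with $\epsilon/2$ and $\kappa/2$. Its ACOE is solved by $((1-\alpha)\sigma_\varphi(V_\alpha),V_\alpha)$. We thus have solutions $(\gamma_\alpha,u_\alpha)$ that stay bounded in $\mathbb R\times\mathbb B_w$. Along a sequence $\alpha\to1$, the numbers $\gamma_\alpha$ converge and $u_\alpha/w$ converges weak-star in $L^\infty(\mu)$. Then $Q^\alpha u_\alpha(x,\cdot)$ converges for every $x$, uniformly on $A(x)$ by (A2). The equation shows that $u_\alpha$ converges pointwise, and the limit solves the ACOE by dominated convergence. □

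## 3. Regular cost functions

Assumption A is in force from now on. Fix bounded Borel functions $\chi_1,\chi_2,\dots$ on $X$ whose span is dense in $L^1(w\mu)$. Let $\psi_1,\psi_2,\dots\in\mathcal C$ enumerate the functions
$$a_1,\dots,a_d,\qquad\chi_k,\qquad Q\chi_k,\qquad Q\chi_k\cdot Q\chi_l\qquad(k,l\ge1),$$
where $a_j$ is the $j$th coordinate of the action. Let $\mathcal S$ be their closed span in $\mathcal C$.

**Definition 3.1.** The cost $c$ is *regular* if, for every $m$, the function $\theta\mapsto G(c+\sum_{i\le m}\theta_i\psi_i)$ on $\mathbb R^m$ has a second-order Taylor expansion at $0$.

A Borel subset of a Banach space is *prevalent* if some compactly supported probability measure gives full mass to all its translates [13]. This is what we mean by "almost every".

**Proposition 3.2.** *Let $c_0\in\mathcal C$ be arbitrary. Let $\xi_i$ be independent real random variables with densities, such that $\sum|\xi_i|\|\psi_i\|<\infty$ almost surely. Then $c_0+\sum\xi_i\psi_i$ is almost surely regular. Regular costs are prevalent in every Banach space that is continuously embedded in $\mathcal C$ and contains the $\psi_i$.*

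*Proof.* By Alexandrov's theorem [9, Section 6.4], a finite concave function on $\mathbb R^m$ has a second-order expansion at almost every point. Apply this conditionally on $(\xi_i)_{i>m}$, for each $m$. The set of regular costs is Borel because $G$ is continuous. For prevalence, take the $\xi_i$ uniform on intervals that shrink fast enough. □

In the setting of [8], we can take the $\chi_k$ Lipschitz. All the $\psi_i$ are then Lipschitz on $\mathbb K$, so almost every Lipschitz cost is regular.

**In the rest of Sections 3–6, the cost $c$ is regular and Assumption B holds.** Thus $g^*=G(c)$. Put
$$L(\nu)=\nu(c)-G(c)\qquad(\nu\in\mathcal I),$$
and call $\nu$ optimal if $L(\nu)=0$. The function $L$ is bounded.

Let $\nu^\circ$ be optimal and let $\psi$ be a finite linear combination of the $\psi_i$. The inequality $G(c+s\psi)\le G(c)+s\nu^\circ(\psi)$ identifies the derivative at $s=0$. By regularity and the Lipschitz property of $G$, there is $K_\psi$ such that
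$$G(c+s\psi)\ge G(c)+s\nu^\circ(\psi)-K_\psi s^2\quad\text{for all }s\in\mathbb R.$$
The left side is at most $\nu(c+s\psi)$. Optimizing over $s$ gives
$$|(\nu-\nu^\circ)(\psi)|^2\le4K_\psi L(\nu)\qquad(\nu\in\mathcal I).\tag{3.1}$$
Taking $\psi=\chi_k$ shows that all optimal measures have the same state marginal. We denote it by $\sigma^*$.

**Proposition 3.3.** *The ACOE for $c$ has a solution $(g^*,h)$. If $f^*$ is canonical, then $\sigma^*$ is the only invariant probability of $P_{f^*}$.*

*Proof.* Let $\sigma^*\otimes\varphi^\circ$ be optimal. Starting from $\{d\sigma^*/d\mu>0\}$ and removing countably many $\sigma^*$-null sets, we obtain a $P_{\varphi^\circ}$-absorbing set $X^*$ with $\sigma^*(X^*)=1$, on which $\mu\ll\sigma^*$. Let $\varphi$ equal $\varphi^\circ$ on $X^*$. Elsewhere, let it give positive mass to each member of a dense sequence of selectors.

We claim that $\sigma^*$ is the only invariant probability of $P_\varphi$. Let $\sigma$ be invariant. Its restrictions to $X^*$ and to the complement are invariant, so there are two cases.

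Suppose $\sigma(X^*)=1$. Then $\sigma\ll\sigma^*$. For each $N$, the measures $\sigma\wedge N\sigma^*$ and $N\sigma^*-\sigma\wedge N\sigma^*$ are invariant. Each has cost at least $G(c)$ times its mass, and their sum attains this bound. So both attain it, and $\sigma\wedge N\sigma^*$ is a multiple of $\sigma^*$. Letting $N\to\infty$ gives $\sigma=\sigma^*$.

Suppose $\sigma(X^*)=0$. The set $F$ of states outside $X^*$ from which $\varphi$ never reaches $X^*$ is then nonempty and absorbing. By (A2) and the choice of $\varphi$, it is absorbing under every action. Since $J^*=G(c)$ on $F$, Lemma 2.2(ii) and compactness give an optimal measure whose marginal is carried by $F$. This contradicts $\sigma^*(F)=0$, and the claim follows.

Lemma 2.3 now gives (2.1) for $\varphi$, with $\sigma^*(B)>0$. Every optimal measure charges $B$, so $G(c+1_B)>G(c)=\sigma^*(c_\varphi)$. By Lemma 2.2(iii), the hypotheses of Lemma 2.4 hold with $r=c$ and $b=\|c\|w$. This gives a solution $(\gamma,h)$. Integrating the ACOE shows that $\gamma=G(c)$ and that all measures in $\mathcal I_{f^*}$ are optimal. □

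Assumption B served only to exclude the set $F$. It therefore holds automatically for regular costs if every nonempty Borel set that is absorbing under all actions has full $\mu$-measure.

Fix $h$ and $f^*$, and put
$$\nu^*=\sigma^*\otimes f^*,\qquad\Delta=c+Qh-h-g^*\ge0.$$
Then $L(\nu)=\nu(\Delta)$. From now on $p_t,k,\epsilon,B$ refer to Lemma 2.3 applied to $f^*$. As above, $G(\Delta+1_B)>0$, so we can fix $v\in\mathbb B_w$ and $\kappa>0$ with
$$\Delta+1_B+Qv-v\ge4\kappa.\tag{3.2}$$
Lemma 2.4, with $r=\Delta$ and $b=0$, shows that $h$ is unique up to a constant.

Define $\operatorname{dev}(\nu)=\int|a-f^*(x)|\,d\nu$ and, for $s>0$,
$$R_s(x)=\max\{|a-f^*(x)|:a\in A(x),\ \Delta(x,a)\le s|a-f^*(x)|\}.$$

**Proposition 3.4.** *There are constants $C_1$ and $C$ such that, for all $\nu\in\mathcal I$, $s>0$ and $r\in\mathcal C$:*

(i) $|\hat\nu-\sigma^*|\le C_1\operatorname{dev}(\nu)\,w\mu$;

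(ii) $\sigma^*(R_s)\le Cs$;

(iii) $\operatorname{dev}(\nu)\le C\sqrt{L(\nu)}$ *and* $|(\nu-\nu^*)(r)|\le C\|r\|\sqrt{L(\nu)}$.

*Proof.* (i) Put $\zeta=\hat\nu-\sigma^*$. By (A2),
$$|\zeta-\zeta P_{f^*}|=|\nu Q-\hat\nu P_{f^*}|\le\operatorname{dev}(\nu)\,w\mu.$$
Lemma 2.3 gives $\|\zeta\|_{TV}\le C\operatorname{dev}(\nu)$. Now use $|\zeta P_{f^*}|\le\|\zeta\|_{TV}\,w\mu$.

(ii) Fix one of the $2d$ cones $\{z:\pm z_j=|z|\}$, which cover $\mathbb R^d$. Let $f(x)$ attain the maximum defining $R_s(x)$ under the additional constraint that $a-f^*(x)$ lie in this cone. Take $\nu\in\mathcal I_f$, so that $L(\nu)\le s\operatorname{dev}(\nu)$.

Choose $\chi$ in the span of the $\chi_k$, independently of $s$, with $C_1\mu(w|f_j^*-\chi|)\le1/2$. We have
$$\pm\operatorname{dev}(\nu)=(\nu-\nu^*)(a_j-\chi)+(\hat\nu-\sigma^*)(\chi-f_j^*).$$
By (3.1) and (i), $\operatorname{dev}(\nu)\le C\sqrt{L(\nu)}+\operatorname{dev}(\nu)/2$. Hence $\operatorname{dev}(\nu)\le Cs$. By (i) again, $\sigma^*(|f-f^*|)\le Cs$. Sum over the cones.

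(iii) The bounded functions $R_s$ decrease as $s\downarrow0$. So there are $s_0>0$ and $\chi$ in the span of the $\chi_k$ with $C_1\mu(w|R_s-\chi|)\le1/2$ for all $s\le s_0$. Integrate the inequality $|a-f^*(x)|\le\Delta(x,a)/s+R_s(x)$ against $\nu$. Using (i), (ii) and (3.1), we get
$$\operatorname{dev}(\nu)\le L(\nu)/s+Cs+C\sqrt{L(\nu)}+\operatorname{dev}(\nu)/2.$$
Take $s$ to be a fixed small multiple of $\sqrt{L(\nu)}$, or let $s\to0$ if $L(\nu)=0$. This proves the first bound. The second follows from
$$(\nu-\nu^*)(r)=\nu(r-r_{f^*})+(\hat\nu-\sigma^*)(r_{f^*}).\qquad\square$$

We can now pass from finitely many directions to all of $\mathcal S$.

**Theorem 3.5.** *There is a continuous nonnegative quadratic form $\mathcal B$ on $\mathcal S$ such that, as $s\downarrow0$,*
$$G(c+s\psi)=g^*+s\nu^*(\psi)-s^2\mathcal B(\psi)+o(s^2).$$
*Moreover, fix $\eta\in(0,1)$. If $\nu\in\mathcal I$ and $\xi\ge0$ satisfy $\nu(c+s\psi)\le G(c+s\psi)+\xi s^2$, then*
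$$|s^{-2}L(\nu)-\mathcal B(\psi)|\le\eta\mathcal B(\psi)+2\xi/\eta+o(1).\tag{3.3}$$
*The remainders are uniform for $\psi$ in compact subsets of $\mathcal S$, and do not depend on $\nu$ or $\xi$.*

*Proof.* Put
$$\mathcal B_s(\psi)=\frac{g^*+s\nu^*(\psi)-G(c+s\psi)}{s^2}=\max_{\nu\in\mathcal I}\frac{s(\nu^*-\nu)(\psi)-L(\nu)}{s^2}.$$
These functions are convex, and $0\le\mathcal B_s(\psi)\le C\|\psi\|^2$ by Proposition 3.4(iii). They are therefore equi-Lipschitz on bounded sets. By regularity they converge to a quadratic form on the span of the $\psi_i$. Hence they converge on $\mathcal S$, uniformly on compact sets, to a continuous quadratic form $\mathcal B$.

For (3.3), put $\ell=s^{-2}L(\nu)$ and $y=s^{-1}(\nu^*-\nu)(\psi)$. Then $y-\ell\ge\mathcal B_s(\psi)-\xi$, while $\alpha y-\ell\le\mathcal B_s(\alpha\psi)$ for every $\alpha>0$. Eliminating $y$ gives
$$(\alpha-1)\ell\le\alpha(\alpha-1)\mathcal B(\psi)+\alpha\xi+o(1).$$
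Take $\alpha=1\pm\eta$. □

Sampling errors need not be small in the norm of $\mathcal C$, so we use a weaker norm. Let $E$ be a jointly measurable random function on $\mathbb K$, continuous in $a$. Put
$$\overline E(x)=\max_a|E(x,a)|,\qquad E^\rho(x)=\frac1\rho\max_{|a-f^*(x)|\le\rho}|E(x,a)-E_{f^*}(x)|,$$
$$[E]_p=\sup_{x\in X,\ \rho>0}\max\big\{\|E_{f^*}(x)\|_p,\ \|E^\rho(x)\|_p\big\}.$$
The supremum over $x$ and $\rho$ is outside the expectation. Since $A$ is bounded, $\|\overline E(x)\|_p\le C[E]_p$.

**Lemma 3.6.** *If $[E]_3<\infty$, there is a random variable $S(E)\ge0$ such that, almost surely,*
$$|(\nu-\nu^*)(E)|\le L(\nu)+S(E)\quad\text{for all }\nu\in\mathcal I,$$
*and $\|S(E)\|_p\le C[E]_{3p}^2$ for all $p\ge1$.*

*Proof.* Put $M(x)=\max_a\{|E(x,a)-E_{f^*}(x)|-\Delta(x,a)/2\}$, so that $0\le M\le2\overline E$. By Proposition 3.4,
$$|(\nu-\nu^*)(E)|\le\tfrac12L(\nu)+\sigma^*(M)+C\sqrt{L(\nu)}\,\mu(w\overline E).$$
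We can thus take $S(E)=\sigma^*(M)+C\mu(w\overline E)^2$. It remains to estimate $\sigma^*(M)$.

For $j\in\mathbb Z$, let $s_j(x)$ be the minimum of $\Delta(x,a)/|a-f^*(x)|$ over the shell $2^{j-1}\le|a-f^*(x)|\le2^j$, with $\min\emptyset=\infty$. Then
$$M\le\sum_j2^jE^{2^j}\,1\{s_j<4E^{2^j}\},\qquad\sum_j2^j1\{s_j\le s\}\le4R_s.$$
Write $e=[E]_{3p}$. For every $x$, $\rho$ and $s>0$,
$$\big\|E^\rho(x)1\{s<4E^\rho(x)\}\big\|_p\le\vartheta(s):=\min\{e,\ 16e^3/s^2\}.$$
The measure $\Upsilon=\int\sum_j2^j\delta_{s_j(x)}\,\sigma^*(dx)$ satisfies $\Upsilon([0,s])\le Cs$, by Proposition 3.4(ii). As $\vartheta$ decreases to zero, Minkowski's inequality gives
$$\|\sigma^*(M)\|_p\le\int_{[0,\infty)}\vartheta\,d\Upsilon\le C\int_0^\infty\vartheta(s)\,ds=8Ce^2.\qquad\square$$

We record a consequence. Let $Z\ge0$ be a random variable with $\mathbb EZ\le K\tau^2$. Applying the lemma to $\tau E/[E]_3$ shows that
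$$\sup_{\nu\in\mathcal I:\,L(\nu)\le Z}|(\nu-\nu^*)(E)|\quad\text{has a majorant of mean at most }(K+C)\,\tau[E]_3.\tag{3.4}$$

## 4. The approximating control models

Let $Y_1,Y_2,\dots$ be independent with law $\mu$. Put
$$\mu_n=\frac1n\sum_{i\le n}\delta_{Y_i},\qquad\Gamma_n=\{Y_1,\dots,Y_n\},\qquad\tau=n^{-1/2}.$$
For $z\in\mathbb K$, write $q_z=q(\cdot|z)$. Following [8], define
$$\beta_n(z)=\mu_n(q_z),\qquad Q_nu(z)=\frac{\mu_n(q_zu)}{\beta_n(z)}\quad\text{when }\beta_n(z)>0.$$

**Assumption C.** The sets $A_{\mathfrak d}(x)\subset A(x)$ are nonempty and compact, have a Borel graph, and are within Hausdorff distance $\mathfrak d\ge0$ of $A(x)$.

Both finite grids and the choice $\mathfrak d=0$ are allowed. The ACOE of the approximating model is
$$g_n+h_n(x)=\min_{a\in A_{\mathfrak d}(x)}\{c(x,a)+Q_nh_n(x,a)\},\qquad x\in\Gamma_n.\tag{4.1}$$

**Definition 4.1.** Given a solution of (4.1), an *empirical policy* is a deterministic stationary policy $f_n$ that attains the minimum on the right of (4.1) at every $x\in X$ where $\beta_n(x,\cdot)\ge1/2$ on $A_{\mathfrak d}(x)$. It is arbitrary elsewhere. If (4.1) is undefined or has no solution, $f_n$ and $g_n$ are arbitrary.

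The canonical policies of [8] are of this form.

For $u\in\mathbb B_w$, put
$$F_z^u=q_z\,(u-Qu(z)),\qquad N_nu(z)=\mu_n(F_z^u),\qquad D_nu=\frac{N_nu}{\beta_n\vee\frac12}.$$
Note that $\mu(F_z^u)=0$. Over the set $X_n=\{x:\beta_n(x,\cdot)\ge1/2\text{ on }A(x)\}$ we have $D_nu=Q_nu-Qu$.

**Lemma 4.2.** *Let $F_z(y)$ be Borel in $(z,y)$ and continuous in the action, with $|F_z|\le C_Fw^2$. Let $\ell_p(F)$ be the supremum of the $L^p(\mu)$ norms of the functions $F_z$ and $(F_{x,a}-F_{x,a'})/|a-a'|$. Put $E(z)=(\mu_n-\mu)(F_z)$. For $p\ge2d$ and $i\le n$,*
$$[E]_p\le C\sqrt p\,\ell_p(F)\,\tau,\qquad\|\overline E(Y_i)\|_p\le C\sqrt p\,\ell_p(F)\,\tau+4C_F\|w^2\|_{L^p(\mu)}\tau^2.$$
*The second bound also holds if $F$ depends on one sample point $Y_j$, with $\ell_p(F)$ and $C_F$ replaced by uniform bounds.*

*Proof.* Symmetrization and Khintchine's inequality give
$$\|(\mu_n-\mu)(u)\|_p\le C\sqrt p\,\tau\|u\|_{L^p(\mu)}.$$
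A subset of a ball of radius $\rho$ in $\mathbb R^d$ has a $2^{-l}\rho$-net with at most $(C2^l)^d$ points. Chaining along these nets gives
$$\|E^\rho(x)\|_p\le C\sqrt p\,\ell_p(F)\,\tau\sum_{l\ge0}(C2^l)^{d/p}2^{-l},$$
and the sum is bounded because $d/p\le1/2$. For the second bound, condition on $Y_i$ and $Y_j$ and estimate their contributions separately. □

Let $\Lambda_p$ denote finite constants that depend on $p$ and the model, and that are $O(\sqrt p)$ when $w$ is bounded. The function $1/(\beta_n\vee\frac12)$ is bounded by 2 and is $4\mu_n(w)$-Lipschitz in $a$. For deterministic $u\in\mathbb B_w$ and $p\ge1$, Lemma 4.2 and Hölder's inequality therefore give
$$[D_nu]_p+\|\overline{D_nu}(Y_i)\|_p\le\Lambda_p\|u\|\tau,\qquad[\beta_n-1]_p+\|\overline{\beta_n-1}(Y_i)\|_p\le\Lambda_p\tau.\tag{4.2}$$

We also need a bound for functions $u$ that depend on the sample. If $\mu_n(w^2)\le2\mu(w^2)$, then Assumption A gives directly
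$$\sup|D_nu|+\|D_nu\|\le C(\mu+\mu_n)(w|u|).\tag{4.3}$$

Define
$$\delta_n=(\mu+\mu_n)(w\,\overline{D_nh})+\mathfrak d,\qquad\varepsilon_n=\mu(w^21_{X\setminus X_n})+\mathfrak d.$$
Since $1_{X\setminus X_n}\le(2\,\overline{\beta_n-1})^j$ for $j=2,3$, the bounds (4.2) imply
$$\|\delta_n\|_p\le\Lambda_p\tau+\mathfrak d,\qquad\|\varepsilon_n\|_p\le\Lambda_p^2\tau^2+\mathfrak d,\qquad\mathbb E\varepsilon_n\le C\tau^3+\mathfrak d.\tag{4.4}$$

**Proposition 4.3.** *Let Assumption C hold. There are $\mathfrak d_0>0$ and events $\Omega_n$, with $\mathbb P(\Omega_n^c)^{1/p}\le\Lambda_p^2/n$ for all $p\ge1$, on which the following holds for $\mathfrak d\le\mathfrak d_0$.*

(i) *We have $\Gamma_n\subset X_n$, and (4.1) has a solution.*

(ii) *For any solution, after adding a constant to $h_n$, the function $u_n=h_n-h$ extends to $X$ so that $u_n=0$ off $X_n$ and*
$$g_n-g^*+u_n(x)=\min_{a\in A_{\mathfrak d}(x)}\{\Delta+D_nh+Q_nu_n\}(x,a)\qquad(x\in X_n).\tag{4.5}$$
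*Moreover, $|u_n|\le\overline{D_nh}+C\delta_n$. The quantities $|g_n-g^*|$ and $\|D_nu_n\|$, and the supremum of $|Q_nu_n|$ over $X_n$, are at most $C\delta_n$.*

(iii) *Put $E_n=D_nh+D_nu_n$. For every associated empirical policy $f_n$, all $\nu_n\in\mathcal I_{f_n}$ and all $\nu\in\mathcal I$,*
$$\nu_n(c+E_n)-C\varepsilon_n\le g_n\le\nu(c+E_n)+C\varepsilon_n.\tag{4.6}$$

*Proof.* Put $u_t^y=p_t(\cdot,y)/w(y)$. These functions take values in $[0,1]$, and $P_{f^*}u_t^y=u_{t+1}^y$. Let $\eta\in(0,1/2)$ be a small constant, chosen below. Let $\Omega_n$ be the event that $\mu_n(w^2)\le2\mu(w^2)$ and that, for every $i\le n$,
$$\overline{\beta_n-1}(Y_i)\le\eta,\qquad\overline{D_nu}(Y_i)\le\eta\quad\text{for }u\in\{h,v\}\cup\{u_t^{Y_j}:t\le k,\ j\le n\}.$$
Lemma 4.2 and a union bound give $\mathbb P(\Omega_n^c)\le Cn^2(\Lambda_l\tau)^l$ for every $l\ge2$. Taking $l=2p+4$ gives the stated probability bound.

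Work on $\Omega_n$. The model with states $\Gamma_n$, actions $A_{\mathfrak d}(x)$ and kernel $Q_n$ satisfies Assumption A with reference measure $\mu_n$ and weight $Cw$. A pair $(g_n,h_n)$ solves (4.1) exactly when $(g_n-g^*,h_n-h)$ solves the ACOE of this model for the cost $r=\Delta+D_nh$.

Choose a selector $f_{\mathfrak d}$ of $A_{\mathfrak d}$ with $|f_{\mathfrak d}-f^*|\le\mathfrak d$. We verify the hypotheses of Lemma 2.4 with $\varphi=f_{\mathfrak d}$. The first holds with $b=\overline{D_nh}+\|\Delta\|\mathfrak d$.

Let $\hat P$ be the kernel of $f_{\mathfrak d}$ in the finite model, and let $\hat p_t$ be its $t$-step densities with respect to $\mu_n$. For $x,y\in\Gamma_n$ and $t\le k$,
$$\Big|\frac{\hat p_1(x,y)}{w(y)}-u_1^y(x)\Big|\le2\eta+\mathfrak d,\qquad|\hat Pu_t^y(x)-u_{t+1}^y(x)|\le\eta+\mu(w)\mathfrak d.$$
By induction, $|\hat p_t(x,y)-p_t(x,y)|\le Ct(\eta+\mathfrak d)w(y)$. For small $\eta$ and $\mathfrak d_0$, the bound (2.1) thus holds for $\hat p_t$ on the sample, with $\epsilon/2$. This gives the second hypothesis.

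By (3.2), $r+1_B+Q_nv-v\ge4\kappa-2\eta$. Also $r_\varphi\le\eta+C\mathfrak d$ and $|Q_nv|\le C$. The third hypothesis follows for small $\eta$ and $\mathfrak d_0$.

Lemma 2.4 now gives (i), the bound on $g_n-g^*$, and the bound on $u_n$ over $\Gamma_n$. Over $X_n$ we then have $|Q_nu_n|\le2\mu_n(w|u_n|)\le C\delta_n$. Define the extension by (4.5), whose right side involves only the values of $u_n$ on $\Gamma_n$. The bound on $u_n$ persists, and (4.3) bounds $D_nu_n$. This proves (ii).

By (4.3), $\|D_nh\|$ and $\delta_n$ are bounded on $\Omega_n$. Hence
$$r_n=\Delta+E_n+Qu_n-u_n-(g_n-g^*)$$
satisfies $\|r_n\|\le C$. For $x\in X_n$, the minimum of $r_n(x,\cdot)$ over $A_{\mathfrak d}(x)$ is zero and is attained at $f_n(x)$. In particular $r_n(x,\cdot)\ge-C\mathfrak d$ on $A(x)$. Finally, every $\nu\in\mathcal I$ satisfies $\nu(r_n)=\nu(c+E_n)-g_n$ and $\hat\nu\le w\mu$. This gives (iii). □

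## 5. A concentration inequality for the loss

**Theorem 5.1.** *Let Assumptions A, B and C hold, and let $c$ be regular. There are random variables $Z_n$ such that every empirical policy satisfies*
$$0\le J(x,f_n)-g^*\le Z_n\quad\text{for all }x\in X,$$
*and*
$$\|Z_n\|_p\le\frac{C_p}n+C\mathfrak d\qquad(n,p\ge1),$$
*with constants independent of $n$ and $\mathfrak d$. If $w$ is bounded, then for all $\varepsilon>0$,*
$$\mathbb P^*\Big\{\sup_xJ(x,f_n)-g^*>C(\varepsilon+\mathfrak d)\Big\}\le e^{1-n\varepsilon}.$$

*Proof.* By Lemma 2.2(ii), it suffices to bound $L(\nu_n)$ for $\nu_n\in\mathcal I_{f_n}$. Since $L$ is bounded, we may assume $\mathfrak d\le\mathfrak d_0$. On $\Omega_n$, take $\nu=\nu^*$ in (4.6). Apply Lemma 3.6 to $2D_nh$ and Proposition 3.4(iii) to $D_nu_n$. This gives
$$L(\nu_n)\le|(\nu_n-\nu^*)(E_n)|+C\varepsilon_n\le\tfrac12L(\nu_n)+\tfrac12S(2D_nh)+C\delta_n\sqrt{L(\nu_n)}+C\varepsilon_n.$$
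Therefore
$$L(\nu_n)\le Z_n:=C\big(S(2D_nh)+\delta_n^2+\varepsilon_n+1_{\Omega_n^c}\big).\tag{5.1}$$
By (4.2), (4.4) and Proposition 4.3, $\|Z_n\|_p\le\Lambda_p^2/n+C\mathfrak d$.

If $w$ is bounded, this is at most $C(p/n+\mathfrak d)$. Apply Markov's inequality with $p=n\varepsilon$. The case $n\varepsilon<1$ is trivial. □

## 6. Limit laws for the loss and the optimal average cost

We add one hypothesis.

**Assumption D.** The functions $q_{x,a}$ and $(q_{x,a}-q_{x,a'})/|a-a'|$, for $x\in X$ and $a,a'\in A(x)$ (distinct in the second case), form a relatively compact subset of $L^2(\mu)$.

By the Arzelà–Ascoli theorem and dominated convergence, this holds if these functions are equicontinuous in $y$. In particular, it follows from the hypotheses of [8] when $A$ is finite. Section 7 verifies it for the inventory model of [8].

For $u\in L^2(\mu)$, put
$$\Psi u(z)=\mu(F_z^hu)=Q(hu)(z)-Qh(z)\,Qu(z).$$
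For bounded $u$, this is the derivative of $Qh$ when $\mu$ is changed to $(1+su)\mu$ and the kernel is renormalized. Approximating $h$, $u$ and $hu$ in $L^1(w\mu)$ by combinations of the $\chi_k$ shows that $\Psi u\in\mathcal S$. The map $\Psi:L^2(\mu)\to\mathcal S$ is linear and bounded. Hence there is a bounded nonnegative self-adjoint operator $H$ on $L^2(\mu)$ with
$$\langle Hu,u\rangle=\mathcal B(\Psi u),\qquad H1=0.$$
Define also the centered function
$$\phi(y)=\int q(y|z)\,\big(h(y)-Qh(z)\big)\,\nu^*(dz).$$

Stochastic order symbols below refer to outer probability. They are uniform in the initial state, the solution of (4.1) and the empirical policy.

**Theorem 6.1.** *Let Assumptions A–D hold, let $c$ be regular, and let $\mathfrak d=\mathfrak d_n=o(1/n)$. Then $H$ has finite trace. If $\lambda_k$ are its positive eigenvalues and $e_k$ are corresponding orthonormal eigenfunctions, then*
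$$J(x,f_n)-g^*=\sum_k\lambda_k\,\mu_n(e_k)^2+o_P(n^{-1}),\qquad g_n-g^*=\mu_n(\phi)+o_P(n^{-1/2}).$$
*Consequently, with independent standard normal variables $\mathsf Z_k$,*
$$n\big(J(x,f_n)-g^*\big)\Rightarrow\sum_k\lambda_k\mathsf Z_k^2,\qquad\sqrt n\,(g_n-g^*)\Rightarrow N\big(0,\mu(\phi^2)\big).$$
*For any measurable choice of empirical policies, $n\,\mathbb E[J(x,f_n)-g^*]\to\operatorname{tr}H$.*

We prove two lemmas under these hypotheses. The first replaces $D_nh$ by a finite-dimensional perturbation. The second shows that the term $D_nu_n$, which arises from reusing the sample, is negligible.

Choose increasing finite partitions $\mathcal P_m$ that generate the Borel sets of $X$. Let $\Pi_m$ be the corresponding conditional expectations under $\mu$. We ignore null cells, which almost surely contain no sample point. Put
$$\zeta_{n,m}=\sqrt n\sum_{I\in\mathcal P_m}\frac{\mu_n(I)-\mu(I)}{\mu(I)}1_I,\qquad\psi_{n,m}=\Psi\zeta_{n,m}.$$
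Then $\tau\psi_{n,m}(z)=(\mu_n-\mu)(\Pi_mF_z^h)$. For fixed $m$, the sequence $\psi_{n,m}$ is tight in a finite-dimensional subspace of $\mathcal S$.

**Lemma 6.2.** *We have $[\psi_{n,m}]_3\le C$ and $\mathbb E\,\mathcal B(\psi_{n,m})\le C$, uniformly in $n$ and $m$. There are positive numbers $\eta_m\to0$ such that $E_{n,m}=D_nh-\tau\psi_{n,m}$ satisfies*
$$\limsup_{n\to\infty}\ \tau^{-1}\big([E_{n,m}]_3+\|\overline{E_{n,m}}(Y_1)\|_3\big)\le\eta_m.$$

*Proof.* Let $p=\max\{3,2d\}$. Since $\ell_p(\Pi_mF^h)\le\ell_p(F^h)$, Lemma 4.2 gives the first bound. The second follows from Lemma 3.6 and Fatou's lemma, because $\mathcal B_s(\psi)\le s^{-2}S(s\psi)$.

The functions in Assumption D are dominated by $w$. They are therefore relatively compact in every $L^l(\mu)$ with $l<\infty$. Since $Qh$ is bounded and Lipschitz in $a$, the same is true of the functions $F_z^h$ and their difference quotients. The operators $\Pi_m$ converge to the identity uniformly on compact subsets of $L^p(\mu)$. Thus $\ell_p(F^h-\Pi_mF^h)\to0$, and Lemma 4.2 gives the required bound for $N_nh-\tau\psi_{n,m}$.

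Finally,
$$D_nh-N_nh=N_nh\cdot\big((\beta_n\vee\tfrac12)^{-1}-1\big).$$
The second factor is a Lipschitz function of $\beta_n-1$ that vanishes at zero. By Lemma 4.2 and Hölder's inequality, the product is $O(\tau^2)$ in both norms. □

**Lemma 6.3.** *Let $Z_n'\ge0$ satisfy $\mathbb EZ_n'=O(\tau^2)$. On $\Omega_n$,*
$$\nu^*(D_nu_n)=o_P(\tau),\qquad\sup_{\nu\in\mathcal I:\,L(\nu)\le Z_n'}|(\nu-\nu^*)(D_nu_n)|=o_P(\tau^2).$$

*Proof.* Fix $\eta>0$. We first construct deterministic finite sets $\mathcal V_n\subset\mathbb B_w$, with cardinalities and norms bounded in $n$, that have the following property. Outside an event of probability at most $\eta+o(1)$, every $u_n$ satisfies
$$(\mu+\mu_n)(w|u_n-\tau V|)\le\eta\tau\quad\text{for some }V\in\mathcal V_n.\tag{6.1}$$

For $\mathcal P_m$-measurable functions $\zeta,\vartheta$ and $\gamma\in\mathbb R$, put
$$V_{\zeta,\vartheta,\gamma}(x)=\min_{a\in A(x)}\{\tau^{-1}\Delta+\Psi\zeta+Q\vartheta\}(x,a)-\gamma.$$
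This function vanishes when the parameters are zero. In the supremum norm, it is Lipschitz in these finite-dimensional parameters, uniformly in $n$. Let $V_n$ correspond to
$$\zeta=\zeta_{n,m},\qquad\vartheta=\tau^{-1}\sum_{I\in\mathcal P_m}\frac{\mu_n(u_n1_I)}{\mu(I)}1_I,\qquad\gamma=\tau^{-1}(g_n-g^*).$$
For fixed $m$, these parameters are $O_P(1)$ by Proposition 4.3(ii).

Observe that $\tau Q\vartheta(z)=\mu_n(u_n\Pi_mq_z)$. Put
$$\omega_n(x)=\max_a\mu_n\big((q_{x,a}-\Pi_mq_{x,a})^2\big)^{1/2},\qquad b_n=\mu_n\big(\overline{D_nh}^{\,2}\big)^{1/2}+C\delta_n.$$
We have $\mu_n(u_n^2)^{1/2}\le b_n$ and $\|b_n\|_2=O(\tau)$. From (4.5) and the Cauchy–Schwarz inequality, on $X_n$,
$$|u_n-\tau V_n|\le\overline{E_{n,m}}+b_n\omega_n+C\delta_n\,\overline{\beta_n-1}+C\mathfrak d.\tag{6.2}$$
Lemma 4.2, applied to the family $(q_z-\Pi_mq_z)^2$, gives
$$\limsup_n\|(\mu+\mu_n)(w\omega_n)\|_2\le C\sup_z\|q_z-\Pi_mq_z\|_{L^2(\mu)}.$$
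The right side tends to zero as $m\to\infty$, by Assumption D.

Together with Lemma 6.2, this shows that the integral of the right side of (6.2) against $w(\mu+\mu_n)$ has mean at most $(\eta_m'+o(1))\tau$, where $\eta_m'\to0$. The set $X\setminus X_n$ contains no sample point and contributes $o_P(\tau)$ to $(\mu+\mu_n)(w|u_n-\tau V_n|)$. Choose $m$ large and apply Markov's inequality. Then let $\mathcal V_n$ correspond to a fine grid in a large ball of parameters. This proves (6.1).

With $V$ as in (6.1), write
$$D_nu_n=\tau D_nV+D_n(u_n-\tau V).$$
By (4.3), the second term has norm at most $C\eta\tau$ in $\mathcal C$. For each fixed $V\in\mathcal V_n$, (4.2) gives $[\tau D_nV]_3=O(\tau^2)$. Apply (3.4), summed over $\mathcal V_n$, and Proposition 3.4(iii). Outside the exceptional event, the supremum in the statement is at most
$$O_P(\tau^3)+C\eta\tau\sqrt{Z_n'}.$$
Likewise $|\nu^*(D_nu_n)|\le O_P(\tau^2)+C\eta\tau$. Since $\eta$ is arbitrary, the lemma follows. □

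*Proof of Theorem 6.1.* We work on $\Omega_n$ and take any $\nu_n\in\mathcal I_{f_n}$.

*Step 1: reduction to the quadratic form.* Fix $m$, and let $\nu'$ minimize $\nu(c+\tau\psi_{n,m})$ over $\mathcal I$. Comparing $\nu'$ with $\nu^*$ and using Lemma 3.6 gives $L(\nu')\le S(2\tau\psi_{n,m})$. By (5.1), both $L(\nu_n)$ and $L(\nu')$ are bounded by
$$Z_n'=Z_n+S(2\tau\psi_{n,m}).$$
For large $n$, we have $\mathbb EZ_n'\le C\tau^2$, with $C$ independent of $m$. By (4.6),
$$\nu_n(c+\tau\psi_{n,m})-G(c+\tau\psi_{n,m})\le C\varepsilon_n+|(\nu_n-\nu')(E_{n,m}+D_nu_n)|.$$
By (4.4), (3.4) and the two lemmas, the right side is at most $\tau^2(\xi_{n,m}+o_P(1))$, where $\xi_{n,m}\ge0$ and $\limsup_n\mathbb E\xi_{n,m}\le C\eta_m$.

Since $\psi_{n,m}$ is tight, we can apply (3.3) with $s=\tau$. For large $m$, the choice $\eta=\sqrt{\eta_m}$ gives
$$|nL(\nu_n)-\mathcal B(\psi_{n,m})|\le\sqrt{\eta_m}\,\mathcal B(\psi_{n,m})+2\xi_{n,m}/\sqrt{\eta_m}+o_P(1).$$
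Hence, for every $\varepsilon>0$,
$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb P^*\big\{|nL(\nu_n)-\mathcal B(\psi_{n,m})|>\varepsilon\big\}=0.\tag{6.3}$$

*Step 2: identification of the limit.* The covariance operator of $\zeta_{n,m}$ is $\Pi_m$ minus the projection on the constants. Since $H1=0$,
$$\operatorname{tr}(\Pi_mH\Pi_m)=\mathbb E\,\mathcal B(\psi_{n,m})\le C.$$
The projections $\Pi_m$ increase to the identity, so $\operatorname{tr}H<\infty$. Thus $\Phi=(\sqrt{\lambda_k}\,e_k)_k$ is a centered element of $L^2(\mu;\ell^2)$, and
$$\mathcal B(\psi_{n,m})=n\,\|\mu_n(\Pi_m\Phi)\|_{\ell^2}^2.$$
Moreover,
$$n\,\mathbb E\|\mu_n(\Phi-\Pi_m\Phi)\|_{\ell^2}^2=\mu\big(\|\Phi-\Pi_m\Phi\|_{\ell^2}^2\big),$$
which does not depend on $n$ and tends to zero as $m\to\infty$. With (6.3), this gives
$$nL(\nu_n)=n\|\mu_n(\Phi)\|_{\ell^2}^2+o_P(1).$$
By Lemma 2.2(ii), this is the expansion of the loss. The limit law follows from the central limit theorem in $\ell^2$. Convergence of the means follows from the uniform integrability given by Theorem 5.1.

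*Step 3: the optimal value.* By (4.6) with $\nu=\nu_n$,
$$g_n-g^*=L(\nu_n)+(\nu_n-\nu^*)(E_n)+\nu^*(D_nh)+\nu^*(D_nu_n)+O(\varepsilon_n).$$
By (5.1), (3.4), (4.4) and Lemma 6.3, all terms except $\nu^*(D_nh)$ are $o_P(\tau)$. As in the proof of Lemma 6.2,
$$\nu^*(D_nh)=\nu^*(N_nh)+O_P(\tau^2)=\mu_n(\phi)+O_P(\tau^2).$$
The central limit theorem completes the proof. □

*Remark 6.4.* The theorem shows how the choice of reference measure affects the loss. Suppose that we sample from a probability $\rho\mu$, with $\rho$ bounded above and away from zero, and use the densities $q/\rho$. The form $\mathcal B(\Psi u)=\|\mu(\Phi u)\|_{\ell^2}^2$ is unchanged. The limit of $n$ times the mean loss becomes $\mu(\|\Phi\|_{\ell^2}^2/\rho)$. By the Cauchy–Schwarz inequality, its infimum over $\rho$ is $\mu(\|\Phi\|_{\ell^2})^2$. If $\Phi\ne0$, the infimum is approached by truncations of $\rho\propto\|\Phi\|_{\ell^2}$.

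## 7. Examples

**The inventory model.** Consider the dynamics of [8, Section 7], under the hypotheses of Proposition 7.1 there. Assumption A holds with bounded $w$. The ergodicity condition verified in that proposition gives Assumption B for every Lipschitz cost.

Away from the atom at zero, $q(y|x,a)$ is a constant multiple of $\mathsf f(x+a-y)$, where the demand density $\mathsf f$ is Lipschitz after extension by zero to negative arguments. The difference quotients in $a$ are averages of translates of $\mathsf f'$. Translation is continuous in $L^2$, and the closed convex hull of a compact set is compact. At the atom, the densities and their difference quotients are bounded numbers. Thus Assumption D holds, and Theorems 5.1 and 6.1 apply to these dynamics for almost every Lipschitz cost. We do not claim to have checked regularity of the particular cost used in the experiment of [8].

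**Sharpness.** Let $X=[-1,1]\times\{-1,1\}$, with points $(s,z)$ and uniform measure $\mu$. Let $A(x)=\{0,1\}$, $\mathfrak d=0$, and
$$q\big((s',z')\,\big|\,x,a\big)=1+az'/2.$$

**Proposition 7.1.** *This model satisfies Assumptions A–D for every bounded Borel cost.*

(i) *There is a nonempty open set of Lipschitz costs for which the loss is at least of order $1/n$ in probability. In particular, $H\ne0$ for every regular cost in this set.*

(ii) *For odd $l\ge1$ and $c(s,z,a)=z+a(s^l-\frac12)$, the loss is of exact order $n^{-1/2-1/(2l)}$ in probability. Hence no exponent larger than $1/2$ is valid for all polynomial costs.*

*Proof.* Assumptions A, C and D are immediate. The kernels do not depend on $x$, so we write $Qu(a)$ and $Q_nu(a)$. Put
$$h^\theta=\min\{c(\cdot,0),\,c(\cdot,1)+\theta\},\qquad T(\theta)=Qh^\theta(1)-Qh^\theta(0),$$
and define $T_n$ in the same way from $Q_n$. In each model, the law for $a=1$ dominates one third of the law for $a=0$. So $T$ and $T_n$ are $\frac23$-contractions. Let $\theta^*$ and $\theta_n$ be their fixed points. The solutions of the two optimality equations are $h=h^{\theta^*}$ and $h^{\theta_n}$, up to constants. This gives Assumption B, and
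$$\tfrac35|T_n(\theta^*)-\theta^*|\le|\theta_n-\theta^*|\le3|T_n(\theta^*)-\theta^*|.$$

By the delta method, $\sqrt n\,(T_n(\theta^*)-\theta^*)$ is asymptotically normal. Its variance is that of the centered function $\frac z2(h-Qh(1))-\theta^*$. If this function vanishes, then $h=Qh(1)+2\theta^*z$ almost everywhere, and integration against $\mu$ gives $\theta^*=0$. Thus $|\theta_n-\theta^*|$ is of exact order $n^{-1/2}$ whenever $\theta^*\ne0$.

Put $\rho=c(\cdot,1)-c(\cdot,0)+\theta^*$. The empirical policy takes the wrong action where $\rho$ lies strictly between $0$ and $\theta^*-\theta_n$, and an optimal action where $\rho$ lies outside the corresponding closed interval. A wrong action has $\Delta=|\rho|$. Every invariant law has density between $1/2$ and $3/2$.

If $c$ is Lipschitz and $\rho(\cdot,1)$ takes both signs, the loss is therefore at least a positive multiple of $|\theta_n-\theta^*|^2$ once this quantity is small. This sign condition and the condition $\theta^*\ne0$ are open, since $\theta^*$ depends continuously on $c$.

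For the costs in (ii), we have $\theta^*=1/2$ and $\rho=s^l$. So the open set is nonempty, which proves (i). For these costs the loss is comparable to $|\theta_n-\theta^*|^{1+1/l}$, which proves (ii). □
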